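# Exact Algorithmic Thresholds for Empirical Risk Minimization under the Multi-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, an iterative algorithm applied to a non-convex empirical risk need not reach a global minimum. We determine where it can end up. The data are $n$ Gaussian vectors in $\mathbb R^d$ whose responses depend on an unknown $k$-dimensional subspace. The model depends on an $m$-dimensional projection, and $n/d\to\alpha$.

Montanari and Zhou obtained an inner bound on the achievable training and test errors from a two-stage approximate message passing (AMP) algorithm. We replace it by an exact characterization, for all $k,m,\alpha$ and all link functions. The region is strictly larger than theirs already for $m=k=1$. No first-order method leaves it, and a Lipschitz algorithm can leave it only by improving on Bayes AMP as an estimator.

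If Bayes state evolution is bounded and has a unique fixed point, first-order methods attain the optimal training error among all Lipschitz algorithms, even those that are told the signal. This error is given by a Parisi formula. Some hypothesis is necessary: in a hard phase, Lipschitz algorithms can beat every AMP algorithm.

## 1 Introduction

When the number of parameters is proportional to the sample size, the empirical risk can have many well-separated near-minimizers. The errors of the global minimizer then need not describe any efficient procedure, and the relevant question is the following.

> **Q.** *Which pairs of training and test errors can an efficient algorithm produce?*

Montanari and Zhou [MZ26] posed this question for Gaussian multi-index models. Their main theorem describes what a two-stage AMP algorithm achieves. They expect this inner bound to be tight, and leave open the matching impossibility result for Lipschitz algorithms. We answer Question Q for first-order methods in every model, and for Lipschitz algorithms in the absence of a hard phase.

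### 1.1 Technical setting: Model and algorithms

We observe $\mathbf x_i\sim\mathsf N(0,\mathbf I_d)$ and $y_i=\varphi(\mathbf W_*^{\mathsf T}\mathbf x_i,\varepsilon_i)$ for $i\le n$, where $n/d\to\alpha\in(0,\infty)$. The $\varepsilon_i$ are i.i.d., $\mathbf W_*$ is uniform on $O(d,k)$, and $\mathbf W_*$, the $\mathbf x_i$ and the $\varepsilon_i$ are independent. The link $\varphi$ is measurable and $y_i$ is sub-Gaussian.

An *algorithm* is a sequence of measurable maps $\mathbf W=\mathbf W_n(\mathbf X,\mathbf y,\zeta)\in\mathbb R^{d\times m}$, with $\zeta$ an independent seed, such that $\mathbf W^{\mathsf T}\mathbf W\to I_m$ in probability. It *achieves* $(R,P)$ if, in probability,
$$
\mathbf W_*^{\mathsf T}\mathbf W\to R,\qquad \frac1n\sum_{i=1}^n\delta_{(y_i,\mathbf W^{\mathsf T}\mathbf x_i)}\overset{w}{\to}P .
$$
Exact orthonormalization of $\mathbf W$ does not change these limits. For a bounded continuous loss $\ell$, the training error tends to $\int\ell\,dP$. The test error tends to $\mathbb E\,\ell(Y,R^{\mathsf T}G+(I-R^{\mathsf T}R)^{1/2}Z)$, where $G\sim\mathsf N(0,I_k)$, $Y=\varphi(G,\varepsilon)$, and $Z$ is an independent standard Gaussian vector.

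We consider three increasing classes.

- A *first-order method* performs a bounded number of multiplications by $\mathbf X$ and $\mathbf X^{\mathsf T}$, interleaved with row-wise Lipschitz maps. Section 4.1 gives the formal definition.
- A map is *stable* if it is within $o_P(1)$ of a map satisfying $\|\mathbf W(\mathbf X,\cdot)-\mathbf W(\mathbf X',\cdot)\|_F\le\eta_n\|\mathbf X-\mathbf X'\|_F$ with $\eta_n\to0$. The dependence on the other arguments is unrestricted. The usual Lipschitz algorithms have $\eta_n=O(n^{-1/2})$.
- A *stable oracle algorithm* also receives $\mathbf W_*$ as an argument.

Let $\mathscr R^{\rm FO}\subseteq\mathscr R^{\rm st}\subseteq\mathscr R^{\rm or}$ be the closures of the sets of achieved pairs. Let $\mathscr F^{\rm FO},\mathscr F^{\rm st},\mathscr F^{\rm or}$ be the corresponding sets of laws $P$.

### 1.2 Connection with projection pursuit

Without responses, this is the null model of projection pursuit [DF84]. An AMP inner bound for that model was proved in [MZ24]. Huang, Sellke and Sun [HSS26] characterized the one-dimensional projections attainable by Lipschitz algorithms, on the sphere and on the cube, using the branching overlap gap property of [HS25]. Theirs is the closest impossibility result to ours. It concerns $m=1$ and has no planted signal.

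Lower bounds for estimation are known for first-order methods [CMW20] and, in other planted models, for stable and low-degree estimators [YZ26, FJSW26]. Question Q requires control of estimation and optimization together.

### 1.3 General approach

**Achievability.** We run Bayes AMP to its fixed point, and then an incremental stage in the tradition of [Sub21, Mon19, EMS21]. The incremental stage sees the whole Bayes field. It also stores unused Gaussian variance in a buffer, which removes the contraction condition of [MZ26].

**Impossibility.** As in [HSS26], we follow a Doob martingale of the output. We reveal the samples one at a time, and read the constraints off the Hoeffding decomposition [ES81]. We then apply these constraints to the algorithm and to Bayes AMP simultaneously. Bayes AMP saturates them, which pins down how any other algorithm couples to the signal.

**Removing the oracle.** Among oracle strategies with a given law, we take one that leaves the most variance unused. Brenier's theorem [Bre91] shows that it can be implemented without the signal.

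### 1.4 Summary of main results and paper organization

**The feasible region.** Theorem 1 identifies $\mathscr R^{\rm FO}$ and $\mathscr R^{\rm or}$ in every model, and $\mathscr R^{\rm st}$ when Bayes AMP is an optimal estimator. Theorem 2 gives an explicit condition under which the three sets of laws coincide.

**Comparison and limitations.** Proposition 2.3 shows that our region is strictly larger than that of [MZ26]. Proposition 2.4 shows that Lipschitz hardness can fail in a hard phase.

**Duality.** Theorem 3 is a Parisi formula for the optimal training error at each overlap $R$, for all $m$ and $k$.

Sections 4–7 contain the proofs of the theorems, and auxiliary proofs are in the appendices. We do not prove unconditional hardness for all polynomial-time algorithms. Nor do we decide whether the laws in [MZ26], with the overlap forgotten, are dense in $\mathscr F^{\rm FO}$.

### 1.5 Definitions and notation

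Objects whose dimension grows with $n$ are in boldface. We write $x^{\otimes2}=xx^{\mathsf T}$, $\langle A,B\rangle=\operatorname{Tr}(A^{\mathsf T}B)$, and $A^+$ for the pseudoinverse. Monotonicity of matrices refers to the Loewner order. A function is *smooth* if it is $C^1$ with bounded derivatives. All $\sigma$-fields are completed.

To *interpolate* an increment $\delta B\sim\mathsf N(0,\Sigma)$ is to form $s\,\delta B+\Sigma^{1/2}b_s$, where $b$ is an independent standard Brownian bridge. This is a Brownian motion ending at $\delta B$.

## 2 Main results (I): The algorithmically feasible region

### 2.1 Bayes AMP and schemes

For $0\preceq\rho\preceq I_k$, write $G$ as the sum of $\omega\sim\mathsf N(0,\rho)$ and an independent $\mathsf N(0,I-\rho)$ vector, both independent of $\varepsilon$. Set
$$
H=\mathbb E[G\mid\omega,Y]-\omega .
$$
If $\rho\prec I$, set also
$$
\Gamma=\rho(I-\rho)^{-1},\qquad g=(I-\rho)^{-1}H,\qquad \mathsf T(\Gamma)=\alpha\,\mathbb E\,g^{\otimes2}.
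$$
This is the Bayes state evolution map of [MZ26]. It is monotone by Lemma 4.2. Let $\Gamma_0=0$, $\Gamma_{t+1}=\mathsf T(\Gamma_t)$, $\rho_t=\Gamma_t(I+\Gamma_t)^{-1}$, and $\rho_*=\lim_t\rho_t$. When $\rho_*\prec I$, we write $\Gamma_*=\lim_t\Gamma_t$.

**Definition 2.1.** A *Gaussian path* for a filtration $(\mathcal F_t)_{t\in[0,1]}$ is an adapted process $B$ with $B_0=0$ such that $B_t-B_s\sim\mathsf N(0,K(t)-K(s))$ is independent of $\mathcal F_s$ for $s<t$. Here $K$ is deterministic and continuous, with $K(0)=0$. For $N\in L^2$, write $N_t=\mathbb E[N\mid\mathcal F_t]$. The pair $(B,N)$ is *admissible* if
$$
\Delta(t):=K(1)-K(t)-\alpha\,\mathbb E(N-N_t)^{\otimes2}\succeq0\qquad\text{for all }t\in[0,1].\tag{2.1}
$$

**Definition 2.2.** A *$\rho$-scheme* consists of a matrix $A\in\mathbb R^{k\times m}$, a filtration with an $\mathcal F_0$-measurable copy of $(\omega,Y)$, and an admissible pair $(B,N)$ in $\mathbb R^m$. With $R=\rho A$, we require
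$$
K(1)=I_m-A^{\mathsf T}\rho A,\qquad \alpha\,\mathbb E N^{\otimes2}\preceq I_m-R^{\mathsf T}R,\qquad \alpha\,\mathbb E[HN^{\mathsf T}]=(I_k-\rho)R.\tag{2.2}
$$
Its output is $U=A^{\mathsf T}\omega+B_1+N$. We denote by $\mathcal S(\rho)$ the set of pairs $(R,\operatorname{Law}(Y,U))$ arising from $\rho$-schemes.

For $\rho=I_k$ we have $\omega=G$ and $H=0$, so the last constraint is void. Each $\mathcal S(\rho)$ is compact (Section 5.1).

### 2.2 Achievability and impossibility

**Theorem 1.** For all $k,m,\alpha$ and $\varphi$, the following hold.

(a) $\mathscr R^{\rm FO}=\mathcal S(\rho_*)$.

(b) $\mathscr R^{\rm or}=\mathcal S(I_k)$.

(c) Suppose a stable algorithm achieves a pair outside $\mathcal S(\rho_*)$. Then from its output and $O(nd)$ further operations one obtains an estimator with
$$
\limsup_n\mathbb E\|\widetilde{\mathbf W}-\mathbf W_*\|_F^2<\operatorname{Tr}(I_k-\rho_*).
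$$
In particular, $\mathscr R^{\rm st}=\mathcal S(\rho_*)$ if the minimum mean square error tends to $\operatorname{Tr}(I_k-\rho_*)$.

The quantity $\operatorname{Tr}(I_k-\rho_*)$ is the error of Bayes AMP. The last hypothesis therefore says that estimation has no hard phase; see [BKM+19] for the study of such phases. In a hard phase, (c) still applies to stable polynomial-time algorithms if one assumes that Bayes AMP is optimal among polynomial-time estimators.

For laws, and hence for training errors, a condition on the finite-dimensional map $\mathsf T$ suffices.

**Theorem 2.** Assume that $\rho_*\prec I_k$ and that, for $\Gamma\succeq0$,
$$
\Gamma\preceq\mathsf T(\Gamma)\quad\Longrightarrow\quad\Gamma\preceq\Gamma_*.\tag{2.3}
$$
Then $\mathscr F^{\rm FO}=\mathscr F^{\rm st}=\mathscr F^{\rm or}$ for every $m$.

The assumption holds if $\mathsf T$ is bounded and has a unique fixed point, because the iterates of any $\Gamma\preceq\mathsf T(\Gamma)$ then increase to that fixed point. An example is $Y=G+\sigma\varepsilon$ with standard Gaussian $\varepsilon$ and $\sigma>0$, where $\mathsf T(\Gamma)=\alpha/(\sigma^2+(1+\Gamma)^{-1})$. The assumption does not involve the loss, which may be non-convex.

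### 2.3 Comparison with the two-stage algorithm

The main theorem of [MZ26, §3.2] assumes $\mathbb E[G\mid Y]\ne0$. It achieves the laws of
$$
\Big(Y,\ Z+\tfrac1\alpha F(Z,Y)+\int_0^1Q(t)(I+\Phi_t)\,d\beta_t\Big),\qquad \mathbb E[\Phi_t\Phi_t^{\mathsf T}]\preceq I/\alpha,\tag{2.4}
$$
where $Z$ is a Gaussian observation of $R^{\mathsf T}G$, $\beta$ is an independent Brownian motion, and $F$ obeys fixed-point equations and a contraction condition.

In a scheme, the constraint on $\Phi_t$ is imposed only in the integrated form (2.1), and $N$ may depend on all of $\omega$. The two-stage algorithm is a first-order method, so every pair it achieves lies in $\mathcal S(\rho_*)$. At the same value of $m$, the converse inclusion fails.

**Proposition 2.3.** Let $m=k=1$ and $\bar g(Y):=\mathbb E[G\mid Y]\ne0$. Every pair $(0,P)$ in the closure of the region of [MZ26] has $\int\bar g(y)u\,dP=0$. The set $\mathcal S(\rho_*)$ contains a pair $(0,P)$ with $\int\bar g(y)u\,dP>0$.

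Thus, for the loss $-\bar g(y)u$, the two regions give different answers to Question Q in every such model.

Some hypothesis is needed in Theorem 2 and in the last assertion of Theorem 1(c).

**Proposition 2.4.** There are a single-index model with $\mathbb E[G\mid Y]\ne0$, a ratio $\alpha$, a bounded Lipschitz $h$, a constant $c>0$, and an algorithm $\mathbf w$ that is $O(n^{-1/2})$-Lipschitz in $(\mathbf X,\mathbf y)$, such that with high probability
$$
\frac1n\sum_{i=1}^n h(y_i,\langle\mathbf w,\mathbf x_i\rangle)\ge c+\max_{(r,P)\in\mathcal S(\rho_*)}\int h\,dP .
$$

This algorithm is not claimed to be efficient. Both propositions are proved in Appendix A.

## 3 Main results (II): Parisi variational principle

Fix $h\in C_b(\mathbb R\times\mathbb R^m)$, $\rho\in\{\rho_*,I_k\}$, and $A$ with $A^{\mathsf T}\rho A\preceq I_m$. Let $K$ be a continuous non-decreasing path from $0$ to $I_m-A^{\mathsf T}\rho A$.

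An *order parameter* $\mathsf C$ consists of times $0=t_0<\dots<t_T=1$ and $m\times m$ matrices $C_0,\dots,C_T\succ0$. Put
$$
\gamma_j=(C_j+\dots+C_T)^{-1},\qquad \delta K_j=K(t_j)-K(t_{j-1}),\qquad \delta K_{T+1}=0 .
$$
Starting from $f_{T+1}=h$, with $Z\sim\mathsf N(0,I_m)$, define
$$
f_j(y,x)=\sup_{u\in\mathbb R^m}\Big\{\mathbb E f_{j+1}\big(y,x+u+\delta K_{j+1}^{1/2}Z\big)-\tfrac12\langle u,C_j^{-1}u\rangle\Big\}.\tag{3.1}
$$
For $\lambda\in\mathbb R^{k\times m}$, let
$$
\mathsf F_\rho(A,K;\lambda,\mathsf C)=\mathbb E f_0(Y,A^{\mathsf T}\omega+\lambda^{\mathsf T}H)+\frac{\langle\gamma_0,(A-\lambda)^{\mathsf T}\rho(I-\rho)(A-\lambda)\rangle}{2\alpha}+\sum_{j=1}^T\frac{\langle\gamma_j,\delta K_j\rangle}{2\alpha}.
$$

**Theorem 3.** With $R=\rho A$,
$$
\max\Big\{\int h\,dP:\ (R,P)\in\mathcal S(\rho)\Big\}=\max_K\ \inf_{\lambda,\mathsf C}\ \mathsf F_\rho(A,K;\lambda,\mathsf C).
$$
Under the assumption of Theorem 2, the maximum of $\int h\,dP$ over each of $\mathscr F^{\rm FO}$, $\mathscr F^{\rm st}$ and $\mathscr F^{\rm or}$ therefore equals
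$$
\max_{R^{\mathsf T}R\preceq I_m}\ \max_{K:\,K(1)=I_m-R^{\mathsf T}R}\ \inf_{\mathsf C}\Big\{\mathbb E f_0(Y,R^{\mathsf T}G)+\frac1{2\alpha}\sum_{j=1}^T\langle\gamma_j,\delta K_j\rangle\Big\}.\tag{3.2}
$$

Formula (3.2) has the form of the replica prediction for the global maximum in [MZ26, §2]. Their $M(t)\,dt$ is our $dK$. Their measure $\mu(t)M(t)\,dt$, with $\mu$ non-decreasing, is replaced by an arbitrary positive atomic measure. For $m=1$ the choice of $K$ is only a time change.

The strong duality theorem of [MZ26, §6] treats $m=k=1$, and assumes an optimizer and differentiability in the overlap. Theorem 3 needs no such hypotheses.

## 4 Buffered AMP: Proof of achievability in Theorem 1

### 4.1 Approximate message passing

Let $\boldsymbol\xi$ have i.i.d. uniform entries and $\boldsymbol\nu$ i.i.d. standard Gaussian rows. For smooth vector-valued maps $F_t,\Psi_t$ acting row-wise, iterate
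$$
\begin{aligned}
\mathbf f^t&=F_t(\mathbf z^{<t},\mathbf y,\boldsymbol\xi),&\mathbf u^t&=d^{-1/2}\mathbf X^{\mathsf T}\mathbf f^t-\alpha\sum_{s<t}\mathbf w^s\,\mathbb E[\partial_sF_t]^{\mathsf T},\\
\mathbf w^t&=\Psi_t(\mathbf u^{\le t},\boldsymbol\nu),&\mathbf z^t&=d^{-1/2}\mathbf X\mathbf w^t-\sum_{s\le t}\mathbf f^s\,\mathbb E[\partial_s\Psi_t]^{\mathsf T}.
\end{aligned}\tag{4.1}
$$
The expectations refer to the variables in Proposition 4.1 below. A *first-order method* outputs $d^{-1/2}\mathbf w^t$ for a fixed $t$. The general first-order methods of [CMW20], such as gradient descent, take this form after a change of variables. Allowing Lipschitz maps does not change $\mathscr R^{\rm FO}$, since they are uniform limits of smooth maps.

Projecting $\mathbf X$ onto $\{\|\mathbf X\|_{\rm op}\le C\sqrt n\}$, and $\mathbf y,\boldsymbol\nu$ onto balls of radius $C\sqrt n$, changes nothing with high probability. After this projection, the iterates have norm $O(\sqrt n)$ and are $O(1)$-Lipschitz in $(\mathbf X,\mathbf y)$. Hence first-order methods are stable.

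**Proposition 4.1** (State evolution; [BM11, JM13, CMW20], [MZ26, §7.1]). Let $\Theta\sim\mathsf N(0,I_k)$. Define recursively
$$
F_t=F_t(Z_{<t},Y,\xi),\qquad u_t=R_t^{\mathsf T}\Theta+\Xi_t,\qquad w_t=\Psi_t(u_{\le t},\nu),
$$
by the following rules.

- The process $(\Xi_t)$ is centered Gaussian and independent of $(\Theta,\nu)$, with $\mathbb E[\Xi_s\Xi_t^{\mathsf T}]=\alpha\,\mathbb E[F_sF_t^{\mathsf T}]$.
- The vector $(G,Z_1,Z_2,\dots)$ is centered Gaussian and independent of $(\varepsilon,\xi)$, with the second moments of $(\Theta,w_1,w_2,\dots)$.
- $R_t=\alpha\big(\mathbb E[GF_t^{\mathsf T}]-\sum_{s<t}\mathbb E[GZ_s^{\mathsf T}]\,\mathbb E[\partial_sF_t]^{\mathsf T}\big)$.

Then the empirical laws of the rows of $(\sqrt d\,\mathbf W_*,\mathbf w^{\le t})$ and $(\mathbf y,\mathbf z^{\le t},\mathbf f^{\le t})$ converge in $W_2$, in probability, to the laws of $(\Theta,w_{\le t})$ and $(Y,Z_{\le t},F_{\le t})$. The same holds if $\Psi_t$ also receives $\Theta$ as side information.

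For regular links this is the cited result, with $R_t$ rewritten by Gaussian integration by parts. It extends to measurable links by approximating $\varphi$ in $L^2$: the iterates are Lipschitz in $\mathbf y$, and the recursion as written is continuous in $Y\in L^2$.

**Lemma 4.2.** Let $(G,Z)$ be centered Gaussian and independent of $(\varepsilon,\xi)$. Let $\omega=\mathbb E[G\mid Z]$ have covariance $\rho$, and let $H_Z,g_Z$ be the corresponding variables of Section 2.1. For smooth $F=F(Z,Y,\xi)$, put
$$
\mathcal R(F)=\alpha\big(\mathbb E[GF^{\mathsf T}]-\mathbb E[GZ^{\mathsf T}]\,\mathbb E[\partial_ZF]^{\mathsf T}\big).
$$
Then $(I-\rho)\mathcal R(F)=\alpha\,\mathbb E[H_ZF^{\mathsf T}]$. If $\rho\prec I$ and $Z'$ is a linear function of $Z$, then
$$
g_{Z'}=\mathbb E[g_Z\mid Z',Y].\tag{4.2}
$$
In particular, $\mathsf T$ is monotone.

*Proof.* The vector $\rho G-\omega$ is independent of $(G,\varepsilon,\xi)$, and its covariance with $Z$ is $-(I-\rho)\mathbb E[GZ^{\mathsf T}]$. Integrating by parts conditionally on $(G,\varepsilon,\xi)$ gives
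$$
\mathbb E[(\rho G-\omega)F^{\mathsf T}]=-(I-\rho)\,\mathbb E[GZ^{\mathsf T}]\,\mathbb E[\partial_ZF]^{\mathsf T}.
$$
Add $(I-\rho)\mathbb E[GF^{\mathsf T}]$ and use $\mathbb E[G-\omega\mid Z,Y,\xi]=H_Z$ to obtain the first claim.

If $F=F(Z',Y)$, the chain rule shows that $\mathcal R(F)$ is the same whether it is computed from $Z$ or from $Z'$. Thus $\mathbb E[g_ZF^{\mathsf T}]=\mathbb E[g_{Z'}F^{\mathsf T}]$, which is (4.2). For $\rho'\preceq\rho$, realize $\omega$ as $\omega'$ plus an independent Gaussian vector. Then (4.2) with $Z=(\omega,\omega')$ and $Z'=\omega'$ gives monotonicity. ∎

Our algorithm uses only $\Psi_t=u_t+D_t^{1/2}\nu_t$, with fresh noise $\nu_t$. In this case $d^{-1/2}\mathbf X\mathbf w^t=\mathbf z^t+\mathbf f^t$. Take a fixed linear combination $\mathbf W=d^{-1/2}\sum_t\mathbf w^tA_t$. It has a *field* $Z=\sum_tA_t^{\mathsf T}Z_t$ and a *reaction* $F=\sum_tA_t^{\mathsf T}F_t$, and
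$$
\mathbf W^{\mathsf T}\mathbf W\to\mathbb EZ^{\otimes2},\quad \mathbf W_*^{\mathsf T}\mathbf W\to\mathbb E[GZ^{\mathsf T}],\quad \frac1n\sum_i\delta_{(y_i,\mathbf W^{\mathsf T}\mathbf x_i)}\to\operatorname{Law}(Y,Z+F).\tag{4.3}
$$
Call $(Z,F)$ *realizable* if the law of $(G,Y,\xi,Z,F)$ is a $W_2$-limit of such laws. Realizable pairs are closed under linear maps and limits. By state evolution, they satisfy
$$
\alpha\,\mathbb EF^{\otimes2}\preceq\operatorname{Cov}(Z\mid G).\tag{4.4}
$$

**Lemma 4.3.** Let $(Z,F)$ be realizable, and let $F$ and $F'$ be square-integrable functions of $(Z,Y,\xi)$. Let $\rho$ be as in Lemma 4.2 and $D\succeq0$. Then $((Z,Z'),(F,F'))$ is realizable, where $(G,Z,Z')$ is centered Gaussian and independent of $(\varepsilon,\xi)$, and
$$
\mathbb E[GZ'^{\mathsf T}]=\alpha(I-\rho)^+\mathbb E[H_ZF'^{\mathsf T}],\quad \operatorname{Cov}(Z,Z'\mid G)=\alpha\,\mathbb E[FF'^{\mathsf T}],\quad \operatorname{Cov}(Z'\mid G)=\alpha\,\mathbb EF'^{\otimes2}+D .
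$$

*Proof.* First let $F'$ be smooth. Append one step with nonlinearity $F'$ and noise covariance $D$ to each approximating iteration. By Proposition 4.1, the covariances converge to those displayed, except that $\mathbb E[GZ'^{\mathsf T}]\to\mathcal R(F')$. The joint limit is determined, because in it $F$ and $F'$ are functions of $(Z,Y,\xi)$.

By Lemma 4.2, $\mathcal R(F')$ differs from the displayed matrix by $\Pi J$ for some $J$, where $\Pi$ projects onto $\ker(I-\rho)$. Now $\Pi G=\Pi\omega$ is a linear function of $Z$, and its reaction vanishes by (4.4). Subtracting $J^{\mathsf T}\Pi G$ from $Z'$ proves the claim for smooth $F'$.

The displayed formulas are continuous in $F'\in L^2$, so the general case follows by approximation. ∎

### 4.2 First stage: Bayes AMP

**Lemma 4.4.** For $\rho=\rho_*$, the pair $(\omega,H)$ is realizable, and
$$
\alpha\,\mathbb EH^{\otimes2}=\rho(I-\rho).\tag{4.5}
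$$

*Proof.* Starting from the empty field, apply Lemma 4.3 repeatedly with $D=0$ and $F_{t+1}=g_t:=g_{Z_{\le t}}$. By (4.2), $(g_t)$ is a martingale. Induction then gives
$$
\mathbb E[GZ_t^{\mathsf T}]=\Gamma_t,\qquad \operatorname{Cov}(Z_s,Z_t\mid G)=\Gamma_{s\wedge t},\qquad \omega_t:=\mathbb E[G\mid Z_{\le t}]=(I-\rho_t)Z_t,
$$
and $\omega_t$ has covariance $\rho_t$. So $(\omega_t,(I-\rho_t)g_{t-1})$ is realizable, and its reaction has second moment $\rho_t(I-\rho_t)/\alpha$.

By martingale convergence, $\omega_t\to\omega$ and $(I-\rho_t)g_t=\mathbb E[G\mid Z_{\le t},Y]-\omega_t\to H$ in $L^2$. It remains to compare $g_t$ with $g_{t-1}$.

Put $a=I-\rho_t$ and $b=I-\rho_{t+1}$. Jensen's inequality gives $\mathsf T(\Gamma)\preceq\alpha(I+\Gamma)$, so $a/(1+\alpha)\preceq b\preceq a$. Apply the bound $x^{-1}-1\le(1+\alpha)(1-x)$, valid on $[1/(1+\alpha),1]$, to $a^{-1/2}ba^{-1/2}$. This yields
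$$
\alpha\,\mathbb E|a(g_t-g_{t-1})|^2=\operatorname{Tr}(ab^{-1}a-a)\le(1+\alpha)\operatorname{Tr}(a-b)\to0 .\qquad\blacksquare
$$

With the oracle, $\mathbf W_*$ itself realizes $(G,0)$. This is the conclusion of Lemma 4.4 for $\rho=I_k$, and Lemma 4.3 holds with the same proof. The next step therefore treats $\rho=\rho_*$ and $\rho=I_k$ together.

### 4.3 Second stage: Incremental AMP with a buffer

Fix a $\rho$-scheme and put $\widetilde N=N-A^{\mathsf T}H$. By (2.2) and (4.5),
$$
\mathbb E[H\widetilde N^{\mathsf T}]=0,\qquad\alpha\,\mathbb E\widetilde N^{\otimes2}\preceq K(1).
$$
Given $\epsilon>0$, choose $0=t_0<\dots<t_T=1$ with $\delta K_j\preceq\epsilon I$ for all $j$. Let $F_0=\widetilde N_0$ and $F_j=\widetilde N_{t_j}-\widetilde N_{t_{j-1}}$. These vectors are orthogonal to one another and to $H$. Consider the history
$$
\mathsf h_j=(\omega,Y,B_{t_0},\dots,B_{t_j},F_0,\dots,F_j).
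$$
Starting from $(\omega,H)$, we construct a copy of $\mathsf h_j$, together with fields $Z_0,\dots,Z_j$ whose reactions are $F_0,\dots,F_j$. We maintain the following invariant for the *buffer*:
$$
V_j:=Z_0+\dots+Z_j-B_{t_j}\sim\mathsf N(0,\Delta(t_j)+\epsilon I)\quad\text{is independent of }\mathsf h_j.\tag{4.6}
$$
Every sampling step below uses fresh randomness extracted from $\xi$.

Sample $F_0$ from its conditional law given $(\omega,Y)$, and apply Lemma 4.3 with $D=K(1)-\alpha\,\mathbb E\widetilde N^{\otimes2}+\epsilon I$. Since $F_0$ is orthogonal to $H$, the new field $Z_0$ is independent of $(G,\omega,\varepsilon,\xi)$. Its covariance is $\Delta(0)+\epsilon I$, so (4.6) holds for $j=0$.

Suppose (4.6) holds for some $j<T$. Admissibility gives $\operatorname{Cov}(V_j)\succeq\epsilon I\succeq\delta K_{j+1}$. We proceed in three steps.

1. Split $V_j=\delta B+V'$ into independent Gaussian vectors with $\operatorname{Cov}(\delta B)=\delta K_{j+1}$. Set $B_{t_{j+1}}=B_{t_j}+\delta B$.
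2. Sample $F_{j+1}$ from its conditional law given $(\mathsf h_j,B_{t_{j+1}})$. Then $\mathsf h_{j+1}$ has the right law and is independent of $V'$.
3. Apply Lemma 4.3 to $F_{j+1}$ with $D=0$. The conditional mean of $G$ given the fields is still $\omega$. By orthogonality, $Z_{j+1}$ is independent of all earlier variables, and has covariance $\alpha\,\mathbb EF_{j+1}^{\otimes2}$.

Then $V_{j+1}=V'+Z_{j+1}$ satisfies (4.6).

Finally, take the field $Z=A^{\mathsf T}\omega+\sum_jZ_j$, whose reaction is $A^{\mathsf T}H+\widetilde N=N$. Since $\Delta(1)=0$,
$$
\mathbb EZ^{\otimes2}=(1+\epsilon)I,\qquad \mathbb E[GZ^{\mathsf T}]=R,\qquad Z+N=U+V_T,\qquad V_T\sim\mathsf N(0,\epsilon I).
$$
Normalize the approximating iterations, use (4.3), and let $\epsilon\to0$. This proves $\mathcal S(\rho_*)\subseteq\mathscr R^{\rm FO}$ and $\mathcal S(I_k)\subseteq\mathscr R^{\rm or}$. ∎

## 5 Hoeffding decomposition: Proof of impossibility in Theorem 1

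### 5.1 Technical preliminaries

The next two lemmas are proved in Appendix B. Let $\mathbb D$ be the set of dyadic rationals in $[0,1]$.

**Lemma 5.1** (Limits). For each $j$, let $(B^j_t,M^j_t)_{t\in\mathbb D}$ be adapted to a filtration $(\mathcal F^j_t)$, and let $\Xi^j$ be $\mathcal F^j_0$-measurable. Assume all these variables are bounded in $L^2$. Suppose that, for a continuous $K$, all $s<t$ in $\mathbb D$ and all $v$,
$$
\mathbb E\big[e^{\mathrm i\langle v,B^j_t-B^j_s\rangle}\mid\mathcal F^j_s\big]\to e^{-\langle v,(K(t)-K(s))v\rangle/2}\quad\text{in }L^1,
$$
$$
\limsup_j\ \alpha\,\mathbb E\langle v,M^j_1-M^j_s\rangle^2\le\langle v,(K(1)-K(s))v\rangle .
$$
Then the finite-dimensional laws converge along a subsequence. In the limit, $(B-B_0,M_1)$ extends to an admissible pair for $\mathcal F_t=\sigma(\Xi,(B_s,M_s)_{s\in\mathbb D,s\le t})$.

The lemma applies to any sequence of $\rho$-schemes. Take $A=\rho^+R$ and $\Xi=(\omega,Y,H)$. Reparametrize time so that $\operatorname{Tr}K(t)=t\operatorname{Tr}K(1)$, and use the Arzelà–Ascoli theorem. The conditions (2.2) pass to the limit by Fatou's lemma and uniform integrability of $HN^{\mathsf T}$. Hence $\mathcal S(\rho)$ is compact.

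**Lemma 5.2** (Enlargement). Let $B$ be a Gaussian path. Let $\chi$ be a vector whose coordinates lie in the closed linear span of the path and of a Gaussian vector independent of $\mathcal F_1$. Put $\mathcal G_t=\mathcal F_t\vee\sigma(\chi)$. Then
$$
\mathbb E[B_1\mid\mathcal G_t]=B_t+\mathbb E\big[B_1-B_t\ \big|\ \chi-\mathbb E[\chi\mid\mathcal F_t]\big],
$$
and $\mathbb E[B_1\mid\mathcal G_t]-\mathbb E[B_1\mid\mathcal G_0]$ is a Gaussian path for $(\mathcal G_t)$.

### 5.2 Oracle algorithms

**Proposition 5.3.** Let $\mathbf W\in\mathbb R^{d\times p}$ be stable, with access to $\mathbf W_*$. Suppose that $\mathbf W^{\mathsf T}\mathbf W\to\Lambda$ and $\mathbf W_*^{\mathsf T}\mathbf W\to R$ in probability along a subsequence. Then there is an admissible pair $(B,N)$, for a filtration with $(G,Y)$ measurable at time $0$, such that
$$
\alpha\,\mathbb EN^{\otimes2}\preceq K(1)=\Lambda-R^{\mathsf T}R .
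$$
Moreover, if the empirical law of $(y_i,\mathbf W^{\mathsf T}\mathbf x_i)$, restricted to a set of columns, converges in probability to a fixed law, then that law is the corresponding marginal of $(Y,R^{\mathsf T}G+B_1+N)$.

*Proof.* **Conditioning.** We may assume that $\mathbf W$ is $\eta_n$-Lipschitz and, after projection onto a Frobenius ball, bounded. Condition on $(\mathbf W_*,\mathbf X\mathbf W_*,\mathbf y,\zeta)$, and write $G_i=\mathbf W_*^{\mathsf T}\mathbf x_i$.

Along a subsequence, we can fix one value of these variables for each $n$ so that two things hold. All the assumed limits hold conditionally, and the empirical law of $(G_i,y_i)$ converges in $W_2$ to that of $(G,Y)$.

Let $\tilde{\mathbf x}_i$ and $\mathbf V$ be the components of $\mathbf x_i$ and $\mathbf W$ orthogonal to $\mathbf W_*$. The $\tilde{\mathbf x}_i$ are i.i.d. standard Gaussian in dimension $d-k$, and $\mathbf V$ is a bounded $\eta_n$-Lipschitz function of them. Also $\mathbb E[\mathbf V^{\mathsf T}\mathbf V]\to\Lambda-R^{\mathsf T}R$.

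**Decomposition.** Write the Hoeffding decomposition $\mathbf V=\sum_{S\subseteq[n]}\mathbf V_S$. The term $\mathbf V_S$ depends only on the rows in $S$, and vanishes when any one of them is integrated out. Further, $\|\mathbf V_S\|_F\le C2^{|S|}$.

Let $\iota_i=\sum_{S\ni i}\mathbb E\|\mathbf V_S\|_F^2$. The Jacobian of $\mathbf V$ has rank at most $pd$ and operator norm at most $\eta_n$. The Gaussian Poincaré inequality, applied to each row, gives
$$
\sum_S|S|\,\mathbb E\|\mathbf V_S\|_F^2=\sum_i\iota_i\le pd\,\eta_n^2\le\delta^2n
$$
for some $\delta=\delta_n\to0$. Hence $S_0=\{i:\iota_i>\delta\}$ has at most $\delta n$ elements. Likewise, $\mathbf V_>=\sum_{|S|>\delta n}\mathbf V_S$ satisfies $\mathbb E\|\mathbf V_>\|_F^2\le\delta$.

For nested sets $S_0\subseteq S_t\subseteq S_1=[n]$, put $K_n(t)=\sum_{S\subseteq S_t}\mathbb E[\mathbf V_S^{\mathsf T}\mathbf V_S]$. Adding one index outside $S_0$ increases the trace by at most $\delta$. We can therefore choose the sets so that $\operatorname{Tr}K_n(t)$ is within $\delta$ of an affine function of $t$. Along a subsequence, $K_n$ converges to a continuous $K$.

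Let $I$ be an independent uniform element of $[n]\setminus S_0$. Define
$$
\mathcal F_t^n=\sigma\big(I,\tilde{\mathbf x}_I,(\tilde{\mathbf x}_j)_{j\in S_t}\big),\qquad
B^n_t=\sum_{S\subseteq S_t\setminus\{I\}}\mathbf V_S^{\mathsf T}\tilde{\mathbf x}_I,\qquad
M^n_t=\sum_{\substack{I\in S\subseteq S_t\cup\{I\}\\|S|\le\delta n}}\mathbf V_S^{\mathsf T}\tilde{\mathbf x}_I .
$$
With $\mathbb E_I$ denoting integration over row $I$,
$$
\mathbf V^{\mathsf T}\tilde{\mathbf x}_I-B^n_1-M^n_1=\mathbf V_>^{\mathsf T}\tilde{\mathbf x}_I-(\mathbb E_I\mathbf V_>)^{\mathsf T}\tilde{\mathbf x}_I .
$$
The first term has $L^1$ norm at most $Cn^{-1/2}\,\mathbb E[\|\widetilde{\mathbf X}\|_{\rm op}\|\mathbf V_>\|_F]\to0$. The second has second moment at most $\delta$. Therefore
$$
\mathbf W^{\mathsf T}\mathbf x_I=R^{\mathsf T}G_I+B^n_1+M^n_1+o_P(1).\tag{5.1}
$$

**Gaussian increments.** We use the two-copy argument of [DF84]. Fix $I=i$, $s<t$ and $v$. Then $\langle v,B^n_t-B^n_s\rangle=\langle\tilde{\mathbf x}_i,\mathbf a\rangle$, where $\mathbf a$ is a difference of two conditional expectations of $\mathbf Vv$. Thus $\mathbf a$ is bounded, $O(\eta_n)$-Lipschitz and independent of $\tilde{\mathbf x}_i$. Also
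$$
\mathbb E|\mathbf a|^2=\sigma_n^2+O(\delta),\qquad\sigma_n^2=\langle v,(K_n(t)-K_n(s))v\rangle .
$$
Obtain $\mathbf a'$ from $\mathbf a$ by resampling the rows outside $S_s\cup\{i\}$. Then $\mathbb E\langle\mathbf a,\mathbf a'\rangle=0$. The conditional characteristic function $\phi=\mathbb E[e^{\mathrm i\langle\tilde{\mathbf x}_i,\mathbf a\rangle}\mid\mathcal F^n_s]$ satisfies
$$
\mathbb E\phi=\mathbb Ee^{-|\mathbf a|^2/2},\qquad\mathbb E|\phi|^2=\mathbb Ee^{-|\mathbf a-\mathbf a'|^2/2}.
$$
Both squared norms have variance $O(\eta_n^2)$ by the Poincaré inequality. Hence $\mathbb E|\phi-e^{-\sigma_n^2/2}|^2\to0$, uniformly in $i$.

The formula for $\mathbb E\phi$, applied to $B^n_0$, also shows that $B^n_0$ is asymptotically $\mathsf N(0,K(0))$ and independent of $(G_I,y_I)$.

**The variance constraint.** Two distinct sets containing $i$ differ at some $j\ne i$. Integrating out row $j$ shows that the variables $\langle\tilde{\mathbf x}_i,\mathbf V_Sv\rangle$, for $S\ni i$, are orthogonal. Every set contributing to $M^n_1-M^n_t$ satisfies $S\not\subseteq S_t$. Let $\widetilde{\mathbf X}_S$ be the submatrix with rows in $S$. Summing over $i$ gives
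$$
\mathbb E\langle v,M^n_1-M^n_t\rangle^2\le\frac1{(1-\delta)n}\sum_{S\not\subseteq S_t,\ |S|\le\delta n}\mathbb E\big|\widetilde{\mathbf X}_S\mathbf V_Sv\big|^2 .
$$
For $|S|\le\delta n$, we have $\mathbb P(\|\widetilde{\mathbf X}_S\|_{\rm op}>\sqrt d+\sqrt{\delta n}+u)\le e^{-u^2/2}$. There are $e^{o(n)}$ such sets, and $\|\mathbf V_S\|_F\le e^{o(n)}$ for each. So, for fixed $\epsilon>0$, the events $\|\widetilde{\mathbf X}_S\|_{\rm op}^2>(1+\epsilon)d$ contribute $o(1)$ in total. It follows that
$$
\limsup_n\ \alpha\,\mathbb E\langle v,M^n_1-M^n_t\rangle^2\le\langle v,(K(1)-K(t))v\rangle .
$$
Since $I\notin S_0$, the same argument gives $\limsup_n\alpha\,\mathbb E\langle v,M^n_1\rangle^2\le\langle v,(K(1)-K(0))v\rangle$.

**Conclusion.** Apply Lemma 5.1 with $\Xi^n=(G_I,y_I)$, and set $N=M_1$. Prepend an interpolation from $0$ to $B_0$, during which the filtration is generated by $(G,Y)$ and the path. Condition (2.1) holds on this initial segment because $\alpha\,\mathbb EN^{\otimes2}\preceq K(1)-K(0)$. The claim about laws follows from (5.1). ∎

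Taking $\Lambda=I_m$ gives $\mathscr R^{\rm or}\subseteq\mathcal S(I_k)$, which completes the proof of Theorem 1(b).

### 5.3 Coupling with Bayes AMP

In this subsection $\rho=\rho_*$.

**Proposition 5.4.** Let $\mathbf W$ and $\widehat{\mathbf W}\in\mathbb R^{d\times k}$ be stable. Suppose that, along a subsequence, $\mathbf W$ achieves $(R,P)$ and, in probability,
$$
\widehat{\mathbf W}^{\mathsf T}\widehat{\mathbf W}\to\rho,\quad\mathbf W_*^{\mathsf T}\widehat{\mathbf W}\to\rho,\quad\widehat{\mathbf W}^{\mathsf T}\mathbf W\to R,\quad\frac1n\sum_i\delta_{(y_i,\widehat{\mathbf W}^{\mathsf T}\mathbf x_i)}\to\operatorname{Law}(Y,\omega+H).
$$
Then $(R,P)\in\mathcal S(\rho)$.

*Proof.* The limiting Gram matrix of $(\mathbf W,\widehat{\mathbf W})$ is positive semidefinite, so $R=\rho A$ for some $A$. Apply Proposition 5.3 to $(\mathbf W,\widehat{\mathbf W})$. We obtain an admissible pair $((B,\hat B),(N,\hat N))$ with
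$$
\alpha\,\mathbb E\begin{pmatrix}N\\\hat N\end{pmatrix}^{\otimes2}\preceq\operatorname{Cov}\begin{pmatrix}B_1\\\hat B_1\end{pmatrix}=\begin{pmatrix}I-R^{\mathsf T}R&R^{\mathsf T}(I-\rho)\\(I-\rho)R&\rho(I-\rho)\end{pmatrix}.\tag{5.2}
$$
Put $\omega=\rho G+\hat B_1$. Then $(G,\omega,Y)$ has the law of Section 2.1. Let $\hat U=\omega+\hat N$ and $\hat G=\omega+H$. By hypothesis, $(Y,\hat U)$ and $(Y,\hat G)$ have the same law.

**Step 1: $\hat N=H$.** Let $\Pi$ project onto the eigenvectors of $\rho$ with eigenvalues in $(0,1)$, and let $S=\Pi(I-\rho)^+$. By (5.2) and (4.5), $\hat N$ and $H$ lie in the range of $\Pi$. Put $Y'=(Y,(I-\Pi)\omega)$, which is a function of $(G,Y)$. Then $(Y',\Pi\hat U)$ and $(Y',\Pi\hat G)$ have the same law.

For $\theta$ in the range of $\Pi$, define the differentiable convex function
$$
\psi_{Y'}(\theta)=\log\mathbb E\big[e^{\langle\theta,G\rangle-\langle G,S\rho G\rangle/2}\mid Y'\big].
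$$
Bayes' rule gives $\Pi\hat G=\nabla\psi_{Y'}(S\omega)$. The variable $\psi_{Y'}(S\omega)$ is integrable: it is at most $C|\omega|^2$, and Jensen's inequality bounds it below.

Let $\psi^*_{Y'}$ be the convex conjugate. Fenchel's inequality is an equality at $(S\omega,\Pi\hat G)$. Using this and the equality of laws,
$$
\mathbb E\big[\psi_{Y'}(S\omega)+\psi^*_{Y'}(\Pi\hat U)-\langle S\omega,\hat U\rangle\big]=\mathbb E\langle S\omega,\hat G-\hat U\rangle=\tfrac12\mathbb E\langle\hat N,S\hat N\rangle-\tfrac12\mathbb E\langle H,SH\rangle .
$$
The right side is at most $0$ by (5.2) and (4.5). The integrand on the left is non-negative, so it vanishes. Hence $\Pi\hat U=\nabla\psi_{Y'}(S\omega)=\Pi\hat G$, that is, $\hat N=H$.

**Step 2: the linear constraint.** By Step 1, the two sides of (5.2) agree in their lower right blocks. Their difference is positive semidefinite, so the off-diagonal blocks agree too. This says $\alpha\,\mathbb E[HN^{\mathsf T}]=(I-\rho)R$.

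**Step 3: revealing $\omega$.** Apply Lemma 5.2 to the path $(B,\hat B)$ with $\chi=\hat B_1$. Then $\mathbb E[B_1\mid\mathcal G_t]=B_t+J_t(\hat B_1-\hat B_t)$ for deterministic matrices $J_t$, and (5.2) allows $J_0=A^{\mathsf T}$.

The Gaussian path $B'_t=\mathbb E[B_1\mid\mathcal G_t]-A^{\mathsf T}\hat B_1$ has total covariance $I-A^{\mathsf T}\rho A$, and
$$
R^{\mathsf T}G+B_1+N=A^{\mathsf T}\omega+B'_1+N .
$$
The vector $N_t+J_t(\hat N-\hat N_t)$ is $\mathcal G_t$-measurable, because $\hat N=H$ is a function of $(\omega,Y)$. Admissibility of the joint pair therefore gives
$$
\begin{aligned}
\alpha\,\mathbb E\big(N-\mathbb E[N\mid\mathcal G_t]\big)^{\otimes2}&\preceq\alpha\,\mathbb E\big(N-N_t-J_t(\hat N-\hat N_t)\big)^{\otimes2}\\
&\preceq\operatorname{Cov}\big(B_1-B_t-J_t(\hat B_1-\hat B_t)\big)=\operatorname{Cov}(B'_1-B'_t).
\end{aligned}
$$
So $(A,B',N)$ is a $\rho$-scheme with output law $P$. ∎

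**Proof of Theorem 1(c).** By Lemma 4.4, there are first-order iterates $\widehat{\mathbf W}^j$ whose limits (4.3) tend to $\rho$, $\rho$ and $\operatorname{Law}(Y,\omega+H)$ as $j\to\infty$. Project them, and $\mathbf W$, onto a large fixed Frobenius ball. Define
$$
\delta_j=\liminf_n\mathbb E\|R-(\widehat{\mathbf W}^j)^{\mathsf T}\mathbf W\|_F^2,\qquad\widetilde{\mathbf W}^j=\widehat{\mathbf W}^j+\mathbf W\big(R-(\widehat{\mathbf W}^j)^{\mathsf T}\mathbf W\big)^{\mathsf T}.
$$
Expanding the square gives
$$
\limsup_n\mathbb E\|\widetilde{\mathbf W}^j-\mathbf W_*\|_F^2=\operatorname{Tr}(I-\rho)-\delta_j+o_j(1).\tag{5.3}
$$
If $\delta_j\not\to0$, some $\widetilde{\mathbf W}^j$ is the required estimator.

If $\delta_j\to0$, choose $n_j\to\infty$ fast enough, along values of $n$ that nearly attain $\delta_j$, and use $\widehat{\mathbf W}^j$ at sample size $n_j$. The resulting sequence is stable and satisfies the hypotheses of Proposition 5.4. Hence $(R,P)\in\mathcal S(\rho)$. ∎

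**Proof of Theorem 1(a).** Suppose $\mathbf W$ is a first-order method. It can be run jointly with $\widehat{\mathbf W}^j$, so $(\widehat{\mathbf W}^j)^{\mathsf T}\mathbf W$ converges to a constant. Thus $\widetilde{\mathbf W}^j$ is a first-order iterate up to $o_P(1)$. By the preceding proof, it suffices to show that no first-order iterate has error below $\operatorname{Tr}(I-\rho_*)$. This is the argument of [CMW20], which we include for general $k$.

Suppose inductively that $\mathbb E[G\mid Z_{<t}]$ has covariance at most $\rho_{t-1}$. Stack $F=(F_1,\dots,F_t)$. By Lemma 4.2, $R_{\le t}=\alpha\,\mathbb E[g_{Z_{<t}}F^{\mathsf T}]$. The Gaussian channel $\Theta\mapsto u_{\le t}$ thus has signal-to-noise matrix
$$
R_{\le t}(\alpha\,\mathbb EF^{\otimes2})^+R_{\le t}^{\mathsf T}\preceq\alpha\,\mathbb E\,g_{Z_{<t}}^{\otimes2}\preceq\mathsf T(\Gamma_{t-1})=\Gamma_t,
$$
by Cauchy–Schwarz and monotonicity. So every function of $(u_{\le t},\nu)$ estimates $\Theta$ with error matrix at least $I-\rho_t$.

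This applies in particular to the best linear predictor based on $w_{\le t}$, whose error matrix equals $\operatorname{Cov}(G\mid Z_{\le t})$. The induction closes, and $\mathscr R^{\rm FO}\subseteq\mathcal S(\rho_*)$. ∎

## 6 Removing the oracle: Proof of Theorem 2

We show that the output law of an $I_k$-scheme is also that of a $\rho_*$-scheme. The first tool converts slack in (2.1) into information revealed at time $0$.

**Lemma 6.1.** Let $(B,N)$ be admissible. There is a scalar $\chi$ as in Lemma 5.2 such that the enlarged path and $N$ are again admissible, and $\Sigma=\operatorname{Cov}(\mathbb E[B_1\mid\chi])$ satisfies
$$
\Sigma\preceq\tfrac12\Delta(0),\qquad\operatorname{Tr}\Sigma\ge\tfrac13\|\Delta(0)\|_{\rm op}.
$$

*Proof.* Choose $u_0$ with $u_0^{\otimes2}\preceq\Delta(0)$ and $|u_0|^2=\|\Delta(0)\|_{\rm op}$. Fix $\epsilon>0$ and a dyadic grid $0=s_0<\dots<s_T=1$ on which $\kappa_i:=K(s_{i+1})-K(s_i)\preceq\epsilon I/2$. Define
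$$
\Delta_i=\Delta(s_i)+\epsilon I,\qquad b_i=\Delta_i^{-1}u_i,\qquad u_{i+1}=u_i-\kappa_ib_i=(\Delta_i-\kappa_i)b_i .
$$
The function $\Delta+K$ is non-decreasing, so $\Delta_{i+1}\succeq\Delta_i-\kappa_i\succ0$. Therefore
$$
\langle u_{i+1},\Delta_{i+1}^{-1}u_{i+1}\rangle\le\langle u_i,\Delta_i^{-1}u_i\rangle-\langle b_i,\kappa_ib_i\rangle .
$$
Since $\langle u_0,\Delta_0^{-1}u_0\rangle\le1$, we get $u_i^{\otimes2}\preceq\Delta_i$ for all $i$. In particular $|u_T|^2\le\epsilon$. Also, $\chi^\epsilon=\sum_i\langle b_i,B_{s_{i+1}}-B_{s_i}\rangle$ has variance at most $1$, and $\mathbb E[\chi^\epsilon(B_1-B_{s_i})]=u_i-u_T$.

Let $\chi^0$ be a weak $L^2$ limit as $\epsilon$ and the mesh tend to $0$. Put $u(s)=\mathbb E[\chi^0(B_1-B_s)]$. Then $u(0)=u_0$, and $u(s)^{\otimes2}\preceq\Delta(s)$ for dyadic $s$. The inequality extends to all $s$ by taking limits from the left.

Let $\chi$ be $\chi^0$ plus an independent $\mathsf N(0,2)$ variable. By Lemma 5.2, revealing $\chi$ reduces the covariance remaining at time $s$ by $u(s)^{\otimes2}/v(s)$, where $2\le v(s)\le3$. This is at most $\Delta(s)/2$. The prediction error of $N$ cannot increase, so (2.1) is preserved. Finally, $\Sigma=u_0^{\otimes2}/v(0)$. ∎

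### 6.1 An extremal scheme

For an $I_k$-scheme, put $D=I-R^{\mathsf T}R-\alpha\,\mathbb EN^{\otimes2}\succeq0$. Multiplying $(R,B,N)$ by $\sqrt{1-\epsilon}$, and appending an independent Brownian motion of total covariance $\epsilon I$, gives a scheme with $D\succ0$. Since $\mathcal S(\rho_*)$ is compact, it suffices to treat the laws $P$ of such schemes.

Among all $I_k$-schemes with output law $P$, choose one that maximizes $\det D$. It exists by Lemma 5.1 and Fatou's lemma.

Apply Lemma 6.1 repeatedly, each time to the pair produced by the previous application. Let $\mathcal G^j$ be the initial $\sigma$-field after $j$ applications, and set
$$
B^j=\mathbb E[B_1\mid\mathcal G^j],\quad K^j=\operatorname{Cov}(B^j),\quad Z^j=R^{\mathsf T}G+B^j,\quad N^j=\mathbb E[N\mid\mathcal G^j],\quad L^j=D+\alpha\,\mathbb E(N^j)^{\otimes2}.
$$
The increment $B^{j+1}-B^j$ is Gaussian and independent of $\mathcal G^j$. At stage $j$ we have $\Delta(0)=L^j-K^j$. Starting from $K^0=0$ and $L^0\succ0$, Lemma 6.1 gives
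$$
L^j-K^{j+1}\succeq\tfrac12(L^j-K^j)\succ0,\qquad\sum_j\|L^j-K^j\|_{\rm op}\le3m.\tag{6.1}
$$
So $K^j$ and $L^j$ increase to a common limit $\bar K\succeq D$. By martingale convergence, $(B^j,Z^j,N^j)\to(\bar B,Z,\bar N)$ almost surely and in $L^2$.

**Lemma 6.2.** If $K^j\succ0$, then $N^j$ is a function of $(Z^j,Y)$, and
$$
R=\alpha\,\mathbb E\big[(G-R(K^j)^{-1}B^j)(N^j)^{\mathsf T}\big].\tag{6.2}
$$

*Proof.* We first rearrange the scheme. On $[0,\frac12]$, interpolate $B^0,\dots,B^j$. Between $B^i$ and $B^{i+1}$, use the filtration generated by $\mathcal G^i$ and the past of the path. On $[\frac12,1]$, run the $j$-th enlarged pair.

This scheme has the same $R$, $N$ and $U$, so it is again a maximizer. By (6.1), $\Delta(t)\succeq cI$ on $[0,\frac12]$ for some $c>0$. We perturb it in two ways.

*Changing the coupling.* Let $M=Z^j+N^j$. Consider any joint law of $(Z',M,Y)$ that keeps the law of $(M,Y)$ and has $(Z',Y)\overset d=(Z^j,Y)$. From $(M,Y)$ and independent randomness, generate $(G',B'_{[0,1/2]})$ so that:

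- $(G',Y,B'_{[0,1/2]})$ has the law of $(G,Y,B_{[0,1/2]})$;
- $Z'=R^{\mathsf T}G'+B'_{1/2}$ has the chosen joint law with $(M,Y)$.

Before time $\frac12$, use the filtration generated by $(G',Y,B')$. From then on, add the old filtration and continue with the old increments. Set $N'=M-Z'+N-N^j$.

The output is still $U$, and (2.1) holds on $[\frac12,1]$. Use this construction with probability $\epsilon$ and the old scheme otherwise, with the coin included in $\mathcal F_0$. For small $\epsilon$, condition (2.1) also holds on $[0,\frac12)$, and
$$
D_\epsilon=D+\epsilon\alpha\big(\mathbb E(M-Z^j)^{\otimes2}-\mathbb E(M-Z')^{\otimes2}\big)\succ0 .
$$
Maximality of $\det D$ now shows that $(Z^j,M)$ minimizes the expected cost $\langle M-Z',D^{-1}(M-Z')\rangle$ among these couplings.

By measurable selection of optimal plans [Vil09, Corollary 5.22], the coupling is optimal conditionally on $Y=y$, for almost every $y$. Brenier's theorem [Bre91] states that an optimal coupling for a quadratic cost, between laws with finite second moments, is induced by a map if the first law has a density. Given $Y$, the vector $Z^j$ has a density. Hence $M$ is a function of $(Z^j,Y)$.

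*Changing the overlap.* For $J\in\mathbb R^{k\times m}$, put
$$
R_\epsilon=R+\epsilon J,\qquad K_\epsilon=K^j+R^{\mathsf T}R-R_\epsilon^{\mathsf T}R_\epsilon,\qquad O'_\epsilon=I-\epsilon J^{\mathsf T}R(K^j)^{-1}.
$$
Then $O'_\epsilon K^jO_\epsilon'^{\mathsf T}=K_\epsilon+O(\epsilon^2)$. So $O_\epsilon=K_\epsilon^{1/2}(O'_\epsilon K^jO_\epsilon'^{\mathsf T})^{-1/2}O'_\epsilon$ agrees with $O'_\epsilon$ to first order, and satisfies $O_\epsilon K^jO_\epsilon^{\mathsf T}=K_\epsilon$.

Replace $R$ by $R_\epsilon$, multiply the path on $[0,\frac12]$ by $O_\epsilon$, and keep the later increments. Then $Z^j$ becomes
$$
Z^j_\epsilon=Z^j+\epsilon J^{\mathsf T}\big(G-R(K^j)^{-1}B^j\big)+O_{L^2}(\epsilon^2).
$$
Replace $N$ by $N+Z^j-Z^j_\epsilon$. The output is unchanged. The slack $\Delta$ is unchanged on $[\frac12,1]$ and changes by $O(\epsilon)$ on $[0,\frac12)$. We thus have a scheme for small $\epsilon$ of either sign.

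Let $R'$ be the right side of (6.2). Maximality gives
$$
0=\frac{d}{d\epsilon}\log\det D_\epsilon\Big|_{\epsilon=0}=2\operatorname{Tr}\big(D^{-1}J^{\mathsf T}(R'-R)\big).
$$
Since $J$ is arbitrary, $R'=R$. ∎

### 6.2 Starting from the Bayes field

Fix $j_0$ with $K^{j_0}\succ0$. By Lemma 6.2, $\bar N$ is the almost sure limit of functions of $(Z-\sum_{i\ge j}(B^{i+1}-B^i),Y)$.

Given the increments after $j_0$, the law of $(Z,Y)$ is equivalent to the product of Lebesgue measure and $\operatorname{Law}(Y)$. Hence the joint law of $(Z,Y)$ and these increments is equivalent to the product of the two marginals. Under the product law, Kolmogorov's zero–one law applies for each fixed $(Z,Y)$. We conclude that $\bar N=F(Z,Y)$ for some $F$.

Let $\Gamma=R\bar K^{-1}R^{\mathsf T}$. The vector $\mathbb E[G\mid Z]$ has covariance $\Gamma(I+\Gamma)^{-1}$, and $G-R\bar K^{-1}\bar B=(I+\Gamma)(G-\mathbb E[G\mid Z])$. Passing to the limit in (6.2) and in $L^j$ gives
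$$
R=\alpha\,\mathbb E[g_ZF^{\mathsf T}],\qquad\bar K=D+\alpha\,\mathbb EF^{\otimes2}.\tag{6.3}
$$
Up to scaling and the term $D$, these are the fixed-point equations of [MZ26]. They imply
$$
\begin{pmatrix}\mathsf T(\Gamma)&R\\R^{\mathsf T}&\bar K\end{pmatrix}\succeq\alpha\,\mathbb E\begin{pmatrix}g_Z\\F\end{pmatrix}^{\otimes2}\succeq0 .
$$
Taking a Schur complement gives $\Gamma\preceq\mathsf T(\Gamma)$. By (2.3), $\Gamma\preceq\Gamma_*$.

From now on, $\rho=\rho_*$. The inequality $R\bar K^{-1}R^{\mathsf T}\preceq\Gamma_*$ shows that $R=\rho A$ for some $A$, and that
$$
Q_0:=R^{\mathsf T}\Gamma_*^+R=A^{\mathsf T}\rho(I-\rho)A\preceq\bar K .
$$
We can therefore realize $Z=A^{\mathsf T}\omega+B'$, with $B'\sim\mathsf N(0,\bar K-Q_0)$ independent of $(G,\omega,Y)$. Apply (4.2) to the vector $(\omega,B')$ and its linear function $Z$. Together with (6.3), this gives
$$
\alpha\,\mathbb E[HF^{\mathsf T}]=(I-\rho)R.\tag{6.4}
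$$

**An admissible path from $A^{\mathsf T}\omega$ to $Z$.** For $0\preceq Q\preceq\bar K$, split $Z-R^{\mathsf T}G$ into $B_Q\sim\mathsf N(0,Q)$ and an independent Gaussian remainder. Define
$$
\mathcal L(Q)=D+\alpha\,\mathbb E\big(\mathbb E[F\mid G,Y,B_Q]\big)^{\otimes2}.
$$
The map $\mathcal L$ is monotone and $\mathcal L(\bar K)=\bar K$. By (6.1), $\mathcal L(K^j)=L^j\succeq K^{j+1}$.

By (6.4) and (4.5), $\mathbb E[F\mid\omega,Y]-A^{\mathsf T}H$ is orthogonal to $H$. Hence $\mathcal L(Q_0)\succeq\alpha\,\mathbb E(A^{\mathsf T}H)^{\otimes2}=Q_0$. The sequence $Q_{i+1}=\mathcal L(Q_i)$ is therefore non-decreasing. By induction $K^i\preceq Q_i\preceq\bar K$, so $Q_i\to\bar K$.

Realize $B'$ as the endpoint of a Gaussian path, independent of $(G,\omega,Y)$, whose covariance passes linearly through the matrices $Q_i-Q_0$. Use the filtration generated by $(\omega,Y)$ and the path. When the covariance is $Q-Q_0$, with $Q$ on the segment from $Q_i$ to $Q_{i+1}$, we have
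$$
\alpha\,\mathbb E(F-\mathbb E[F\mid\mathcal F_t])^{\otimes2}=\bar K-\mathcal L(Q)\preceq\bar K-Q_{i+1}\preceq\bar K-Q .
$$
So this path and $F$ form an admissible pair.

**The remaining segment.** Apply Lemma 5.1, after reparametrizing time by the trace, to the $j$-th enlarged paths with $N-N^j$ and $\Xi^j=(Y,Z^j+N^j)$. We obtain an admissible pair $(\widetilde B,\widetilde N)$ of total covariance $I-R^{\mathsf T}R-\bar K$. Its initial $\sigma$-field is generated by a copy $(Y,M)$ of $(Y,Z+F)$. Moreover,
$$
\mathbb E[\widetilde N\mid Y,M]=0,\qquad(Y,M+\widetilde B_1+\widetilde N)\sim P .
$$
Concatenate the two segments, making them conditionally independent given $(Y,M)=(Y,Z+F)$. Set $N=F+\widetilde N$.

The two summands are orthogonal conditionally on any $\sigma$-field of the first segment. Their prediction errors therefore add, and (2.1) holds throughout. The total covariance is $I-R^{\mathsf T}R-Q_0=I-A^{\mathsf T}\rho A$. The other two conditions in (2.2) follow from (6.3) and (6.4). Thus $(R,P)\in\mathcal S(\rho_*)$, and Theorem 1(a), (b) complete the proof. ∎

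## 7 Dual characterization: Proof of Theorem 3

Fix $A$ and $K$. Let $v$ be the supremum of $\mathbb Eh(Y,U)$ over schemes with these parameters. It suffices to show $v=\inf_{\lambda,\mathsf C}\mathsf F_\rho$. The maxima are then attained by compactness of $\mathcal S(\rho)$, and (3.2) follows from Theorems 1 and 2.

Fix a grid $(t_j)_{j\le T}$. A *discrete pair* consists of a filtration on the grid with $(\omega,Y)$ measurable at time $0$, adapted increments $\delta B_j\sim\mathsf N(0,\delta K_j)$ independent of the past, and $N\in L^2(\mathcal F_1)$. For $\Lambda_{-1},\dots,\Lambda_{T-1}\succeq0$ and $\lambda'\in\mathbb R^{k\times m}$, define the Lagrangian
$$
\begin{aligned}
\mathsf L={}&\mathbb Eh(Y,U)+\frac1\alpha\big\langle\lambda',\alpha\,\mathbb E[HN^{\mathsf T}]-(I-\rho)R\big\rangle\\
&+\frac1{2\alpha}\big\langle\Lambda_{-1},I-R^{\mathsf T}R-\alpha\,\mathbb EN^{\otimes2}\big\rangle+\frac1{2\alpha}\sum_{j=0}^{T-1}\langle\Lambda_j,\Delta(t_j)\rangle .
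\end{aligned}
$$

**Variational formula.** Positive definite multipliers correspond bijectively to pairs $(\lambda,\mathsf C)$ on this grid, through $\gamma_j=\Lambda_{-1}+\dots+\Lambda_{j-1}$ and $\lambda'=\lambda\gamma_0$.

Put $N'=N-\lambda^{\mathsf T}H$. Let $\delta N'_j$ be its martingale differences, with $\delta N'_0=N'_0$. Complete the square, using (4.5) and $I-R^{\mathsf T}R-K(1)=A^{\mathsf T}\rho(I-\rho)A$. This shows that $\mathsf L$ equals the last two terms of $\mathsf F_\rho$ plus
$$
\mathbb Eh(Y,A^{\mathsf T}\omega+\lambda^{\mathsf T}H+B_1+N')-\frac12\sum_{j=0}^T\mathbb E\langle\delta N'_j,\gamma_j\,\delta N'_j\rangle.\tag{7.1}
$$
Next,
$$
\sum_j\mathbb E\langle\delta N'_j,\gamma_j\,\delta N'_j\rangle=\min\Big\{\sum_l\mathbb E\langle u_l,C_l^{-1}u_l\rangle:\ u_l\in L^2(\mathcal F_{t_l}),\ \sum_lu_l=N'\Big\}.
$$
To see this, split each $u_l$ into martingale differences $u_{l,j}$, $j\le l$. The constraint becomes $\sum_{l\ge j}u_{l,j}=\delta N'_j$, and the minimum is attained at $u_{l,j}=C_l\gamma_j\,\delta N'_j$.

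Maximizing (7.1) is therefore a control problem with adapted controls $u_l$ and costs $\frac12\langle u_l,C_l^{-1}u_l\rangle$. Its dynamic programming recursion is (3.1). Hence the supremum of $\mathsf L$ over discrete pairs is $\mathsf F_\rho(A,K;\lambda,\mathsf C)$.

**Weak duality.** A scheme restricts to a discrete pair with $\mathsf L\ge\mathbb Eh(Y,U)$. Hence $v\le\inf\mathsf F_\rho$.

**Strong duality.** On the grid of mesh $2^{-l}$, relax each matrix inequality in (2.1) and (2.2) by $I/l$, and each entry of the linear constraint by $1/l$. Let $v_l$ be the supremum of $\mathbb Eh(Y,U)$ over discrete pairs satisfying the relaxed constraints. Lemma 5.1, applied to near-maximizers, gives $\limsup_lv_l\le v$.

The set of attainable vectors of objective and constraint values is convex, since two discrete pairs can be mixed by a coin in $\mathcal F_0$. The choice $N=A^{\mathsf T}H$ satisfies the relaxed constraints strictly. By the Lagrange multiplier theorem, there are multipliers with $\sup\mathsf L\le v_l$. Here we have dropped the non-negative terms contributed by the tolerances.

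Adding $\epsilon I$ to every $\Lambda_j$ makes it positive definite, and increases $\mathsf L$ by at most $\epsilon(T+1)m/(2\alpha)$. So $\inf\mathsf F_\rho\le v_l$ for every $l$, and therefore $\inf\mathsf F_\rho\le v$. ∎

## A Appendix for Section 2

### A.1 Proof of Proposition 2.3

For $m=k=1$, the variable $Z$ in (2.4) is $rG+\sqrt{q-r^2}\,Z'$, with $Z'$ an independent standard Gaussian. The fixed-point equations of [MZ26] are $\mathbb EF^2=\alpha(q-r^2)$ and $r=\mathbb E[\partial_GF]$. For $q>r^2$, the latter reads $r=\mathbb E[g_ZF]$ by Lemma 4.2. The stochastic integral has mean zero given $Y$, so
$$
\int\bar g(y)u\,dP=r\,\mathbb E\bar g^2+\tfrac1\alpha\mathbb E[\bar gF].
$$
Consider a sequence of such pairs with $r\to0$, and pass to a subsequence along which $q$ converges.

If $q\to0$, then $F\to0$ in $L^2$. Otherwise $r^2/(q-r^2)\to0$. Then $g_Z\to\bar g$ in $L^2$, by continuity of the Gaussian-channel mean square error at zero signal-to-noise ratio [GWSV11]. In both cases $\mathbb E[\bar gF]\to0$.

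The laws $P$ have a fixed first marginal and bounded second moments, so $\int\bar g(y)u\,dP$ passes to weak limits. This proves the first claim.

For the second, take $\rho=\rho_*>0$. We have $\mathbb E[H\omega]=0$, whereas $\mathbb E[\bar g\,\omega]=\rho\,\mathbb E\bar g^2>0$. So $\bar g$ is not a multiple of $H$. Let $N$ be the component of $\bar g(Y)$ orthogonal to $H$, multiplied by a positive constant so that $\alpha\,\mathbb EN^2=1$. With $A=0$ and $B$ a standard Brownian motion, this is a $\rho_*$-scheme with $\mathbb E[\bar gU]>0$. ∎

### A.2 Proof of Proposition 2.4

Fix a non-zero odd function $\psi_0$ with $|\psi_0|,|\psi_0'|\le\frac14$ and $\mathbb E[G\psi_0(G)]=0$. Let
$$
\delta=\frac1{4\alpha},\qquad\psi=\psi_0+\delta\tanh,\qquad Y\in\{\pm1\},\qquad\mathbb E[Y\mid G]=\psi(G).
$$
Take $h(y,u)=y\psi(u)$ for $|y|\le1$. Below, $\alpha$ is large, and the constants $c,C$ do not depend on it.

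Let $\hat\psi_j$ be the Hermite coefficients of $\psi$, and put $\kappa(t)=\sum_{j\text{ odd}}\hat\psi_j^2t^j$. Then $0<\hat\psi_1\le\delta$, so $\mathbb E[G\mid Y]\ne0$. Also, for $|t|\le1$,
$$
\kappa(1)\ge c,\qquad\kappa'(t)\le\delta^2+t^2,\qquad\kappa(1)-\kappa(t)\ge\tfrac12\kappa(1)(1-t).
$$
Say that a unit vector $\mathbf v$ *fits* $(\mathbf X,\mathbf y)$ if
$$
\sup_{|\mathbf w|=1}\Big|\frac1n\sum_iy_i\psi(\langle\mathbf w,\mathbf x_i\rangle)-\kappa(\langle\mathbf w,\mathbf v\rangle)\Big|\le C\alpha^{-1/2}.
$$
By symmetrization, contraction and bounded differences, $\mathbf w_*$ fits the data with high probability.

**First-order methods.** Let $\bar\psi(\omega)=\mathbb E[\psi(G)\mid\omega]$. Then $g=Y\bar\psi'(\omega)/(1+Y\bar\psi(\omega))$ and $\mathbb E\bar\psi'(\omega)^2=\kappa'(\rho)$. Hence $\mathsf T(\Gamma)\le\frac43\alpha(\delta^2+\Gamma^2)$.

The interval $[0,2\alpha\delta^2]$ is therefore invariant under $\mathsf T$, and $\rho_*\le1/(8\alpha)$. Every pair in $\mathcal S(\rho_*)=\mathscr R^{\rm FO}$ has $r^2\le\rho_*$. Since $\mathbf w_*$ fits the data, its objective is at most $C\alpha^{-1/2}$.

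**A Lipschitz algorithm.** Suppose $\mathbf v$ and $\mathbf v'$ fit two data sets with $\pm1$ labels at Euclidean distance $s$. Evaluating both objectives at $\mathbf v$ gives
$$
|\mathbf v-\mathbf v'|^2\le C\big(\alpha^{-1/2}+s/\sqrt n\big).\tag{A.1}
$$
Among the data sets fitted by some vector, take a maximal $\sqrt{n/\alpha}$-separated subset. Assign a fitting vector to each of its points. By (A.1), this map is $C\alpha^{1/4}n^{-1/2}$-Lipschitz. Kirszbraun's theorem extends it to a map $\tilde{\mathbf w}$ on all data sets, with the same constant.

With high probability, the observed data lie within $\sqrt{n/\alpha}$ of the subset. Then (A.1) gives $|\tilde{\mathbf w}-\mathbf w_*|\le C\alpha^{-1/4}$. The algorithm $\mathbf w=\tilde{\mathbf w}/\max(|\tilde{\mathbf w}|,\frac12)$ therefore has objective at least $\kappa(1)-C\alpha^{-1/4}$. Taking $\alpha$ large proves the claim. ∎

## B Appendix for Section 5

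### B.1 Proof of Lemma 5.1

Tightness and a diagonal argument give the subsequence. For $s<t$ in $\mathbb D$, multiply the first hypothesis by bounded continuous functions of finitely many variables from times up to $s$. In the limit, $B_t-B_s\sim\mathsf N(0,K(t)-K(s))$ is independent of $\mathcal F_s$. Since $K$ is continuous, $B$ extends to $[0,1]$ by $L^2$ limits from the left, and the extension keeps this property.

For $s\in\mathbb D$ with $s\le t$, the variable $M_s$ is $\mathcal F_t$-measurable. By Fatou's lemma,
$$
\alpha\,\mathbb E\big(M_1-\mathbb E[M_1\mid\mathcal F_t]\big)^{\otimes2}\preceq\alpha\,\mathbb E(M_1-M_s)^{\otimes2}\preceq K(1)-K(s).
$$
Taking $s=t$ if $t\in\mathbb D$, and $s\uparrow t$ otherwise, gives (2.1). ∎

### B.2 Proof of Lemma 5.2

Let $\mathcal H$ be the Gaussian Hilbert space spanned by the path and the independent vector. Let $\mathcal H_t$ be the closed span of the path up to time $t$, and $\mathcal E$ the span of the coordinates of $\chi$.

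The space $\mathcal H\ominus\mathcal H_t$ is independent of $\mathcal F_t$. The $\sigma$-field $\mathcal G_t$ is generated by $\mathcal F_t$ and the projection of $\chi$ onto that space. Hence $\mathcal H_t+\mathcal E$ is $\mathcal G_t$-measurable, and its orthogonal complement is independent of $\mathcal G_t$. So $\mathbb E[B_1\mid\mathcal G_t]$ is the projection of $B_1$ onto $\mathcal H_t+\mathcal E$. This gives the formula and the independence of the Gaussian increments.

It remains to check that these projections are continuous in $t$. The family $\mathcal H_t$ is continuous because $K$ is. Left continuity of $\mathcal H_t+\mathcal E$ follows at once.

For right continuity, let $x\in\mathcal H_s+\mathcal E$ for all $s>t$. The non-empty affine sets $\{e\in\mathcal E:x-e\in\mathcal H_s\}$ decrease as $s\downarrow t$. They are eventually constant because $\mathcal E$ is finite-dimensional. Therefore $x\in\mathcal H_t+\mathcal E$. ∎
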